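# Complete Dynamic Hierarchical Reactive Controller Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical reactive games, introduced by Schmuck and Majumdar, split a synthesis problem into nested contexts, each with its own specification and environment assumption. The correctness theorem for their controller presupposes that every local game met at run time is solvable, and they left open the construction of a complete algorithm. We show that even under this hypothesis the controller can cycle forever without winning.

We give a dynamic hierarchical algorithm that is sound and complete for finite games whose specifications and assumptions are given by deterministic automata. Whenever some controller wins all environment admissible plays, ours does. It solves at most $3^{k+1}$ local games per context, where $k$ bounds the number of transitions leaving a context. For explicitly given games with a fixed number of priorities, its running time is $3^k$ times a polynomial, for any number of layers. A variant yields an undominated controller that wins against every locally admissible environment strategy. Finally, the base $3$ is optimal under the Strong Exponential Time Hypothesis, and realizability of explicitly given games is PSPACE-complete.

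## I. Introduction

Reactive synthesis turns a temporal specification into a controller by solving a game between a system and its environment. Large control problems are often nested: a robot moves through cells, which form rooms, which form floors. Schmuck and Majumdar (2015), cited below as SM, model this by *hierarchical reactive games* (HRGs). Every context, such as a room or a floor, has its own task and assumption. The environment is expected to play admissibly for each assumption, in the sense of Brenguier et al. (2015).

In the algorithm of SM, each layer names a next context for the layer below to reach. Their main theorem (SM, Thm. 3) states that a maximal, environment admissible play of this algorithm is winning, *provided that no local game generated along it is unrealizable*. This proviso can fail when the HRG has a solution, and SM (Sec. V-D) leave a complete algorithm to future work. In this paper we (i) introduce a lossless interface between layers, (ii) use it to replace the proviso by the necessary condition that a solution exists, and (iii) prove matching lower bounds. All references to SM concern the version of October 2015. We make no claim about the later journal version with Leva.

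*a) Goal Sets over Hierarchies:* Our layers announce a *goal set*. It marks each way of leaving the current lower context as forbidden, acceptable if no task has been missed, or always acceptable.

Announcing sets of returns is an idea of Walukiewicz (1996) for pushdown games. Related summaries solve hierarchical parity games, which are PSPACE-complete (Göller and Lohrey, 2005; Aminof et al., 2012), and string diagrams of parity games (Watanabe, 2025). These works treat one global zero-sum objective. Their summaries record priorities at the exits, so the base of their exponential cost grows with the number of priorities. An HRG has separate objectives for both players in every context. We show that three values per exit nevertheless suffice. As with the stair conditions of Löding et al. (2004), priorities seen during a completed visit can be forgotten.

*b) Complete Controller Synthesis:* Our main result, Thm. 2, is that the resulting algorithm solves every realizable finite HRG given by deterministic automata. Each local game involves the automata of one context only, whereas flattening multiplies the automata of all layers. The hypothesis of SM must be replaced even to obtain soundness: Sec. II-B gives a realizable game with five cells on which their Thm. 3 fails as stated.

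We also construct a controller that is undominated and wins against every locally admissible environment strategy (Thm. 3). It combines adversarial and cooperative strategies as in Berwanger (2007) and Aminof et al. (2020). What is new is that the combination can be computed context by context.

*c) The Cost of Completeness:* Let $N$ be the size of an explicitly given HRG in which at most $k$ transitions leave any context. For a fixed number of priorities, our algorithm takes time $3^kN^{O(1)}$, or $2^kN^{O(1)}$ if there are no assumptions. Neither base can be lowered under the Strong Exponential Time Hypothesis (Thm. 4). Unlike the local games of SM, our transitions in general carry the full environment state. We give a condition under which local views suffice, and show that this dependence cannot be avoided in general.

## II. Preliminaries

We first restate the model of SM in terms of transitions. We then discuss an example that motivates our construction.

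### A. Hierarchical Reactive Games Revisited

*a) Two-Player Games:* A game graph $G=(X,Y,\delta,\rho)$ has finite sets $X$ of environment states and $Y$ of *cells*. In a round from $(x,y)$, the environment picks $x'$ from the nonempty set $\delta(x,y)$. The system then picks $y'$ from the nonempty set $\rho(x',y)$, or *halts*. Halting corresponds to the partial strategies of SM.

A *step* is a triple $(y,x',y')$ that can arise in a round, and its *target* is $(x',y')$. A play is a sequence of consecutive steps beginning with a special step $\iota$, whose target is the initial state. It is *maximal* if it is infinite or ended by halting.

For a given objective, a strategy *dominates* another if it wins against a strictly larger set of opposing strategies. An undominated strategy is *admissible*.

*b) Contexts and Local Plays:* For each layer $l\in[0,L]$, the cells are partitioned into *contexts*. Each partition refines the next, and layer $L$ has a single context, the root $\top$. The *children* of a context are the contexts of the next lower layer inside it, or its cells if $l=0$.

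The *height* of a step $(y,x',y')$ is the least $l\ge0$ such that $y$ and $y'$ share a context of layer $l$. The step is *internal* to that context. It *leaves* $y$ and all contexts of layers below $l$ that contain $y$. Likewise, it *enters* $y'$ and all contexts of layers below $l$ that contain $y'$. The step $\iota$ enters the initial cell and all its contexts.

A *visit* to a context $\nu$ starts with an entering step and is *completed* by the next leaving step, if there is one. Its *local play* is the word of letters $o_\nu(e)$, where $e$ runs through the entering step, the internal steps and the leaving step. In SM, $o_\nu(e)$ consists of the restricted abstract environment state and the abstract system state after $e$. We allow any map $o_\nu$.

*c) Specifications and Assumptions:* Each context has a specification $\varphi_\nu$. It contains only finite words unless $\nu=\top$. As in SM (Def. 3), a play is *winning* if

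1. the local play of every completed visit to a context $\nu$ has a prefix in $\varphi_\nu$, and
2. the local play of every uncompleted visit to a context $\nu$ belongs to $\varphi_\nu$.

Each context also has a finite *local game graph* $G_\nu$ whose states are the letters. Its plays end at exit states, and the environment has a move at every other state. Every local play of $\nu$ is required to be a play of $G_\nu$ (cf. SM, Prop. 2). The assumption $\zeta_\nu$ is the environment's objective in $G_\nu$. It lists the infinite, exited and halted plays that the environment wins, so the treatment of finite plays is part of the input.

A local play, and its visit, is *admissible* if it complies with an environment strategy that is admissible for $\zeta_\nu$ from its first letter. A play is *environment admissible* if all its visits are admissible, and *inadmissible* otherwise. In an HRG *without assumptions*, every $\zeta_\nu$ contains all plays, so every visit is admissible.

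*d) The Synthesis Problem:* The following is the notion for which SM ask for completeness.

**Definition 1.** A system strategy on $G$ is a *solution* if each of its maximal, environment admissible plays is winning. An HRG is *realizable* if it has a solution. ◁

All $\varphi_\nu$ and $\zeta_\nu$ are given by deterministic automata, with accepting states for finite words and a parity condition with at most $d$ priorities for infinite words. We write $N$ for the size of the explicit input, including the list of steps. We write $k$ for the largest number of steps leaving a context.

### B. Example

Let $L=1$ and $X=\{a,b\}$. The environment alternates deterministically between $a$ and $b$, and both layers see its state. Room $r$ has cells $u_1,u_2,u_3$. Rooms $r_a$ and $r_b$ have the single cells $y_a$ and $y_b$. Independently of the environment, the possible moves are

$$u_1\leftrightarrow u_2,\qquad u_1\to u_3\to y_a,\qquad u_2\to y_b,\qquad y_a\leftrightarrow y_b .$$

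The initial state is $(a,u_1)$. There are no assumptions, the room specifications accept every finite stay, and

$$\varphi_\top=\{(a,r)(a,r_a),\ (a,r)(b,r_b)\}.$$

The game is realizable: move to $u_3$, then to $y_a$, and halt.

Now run Alg. 1 of SM. In their abstract graph, both rooms can be reached from $r$ under both environment states. The top game is therefore solvable, and every winning strategy requests $r_a$ on sensing $a$ and $r_b$ on sensing $b$. In $u_1$ the controller senses $b$. It must move to $u_2$, because the exit to $r_b$ is unreachable from $u_3$. In $u_2$ it senses $a$ and must return to $u_1$.

This repeats forever, whichever winning local strategies are chosen. All generated local games are solvable, and the play is maximal and environment admissible, but it is not winning. Hence SM (Thm. 3) fails as stated. The gap is in their Lem. 11, which infers from a finite projected play that the strategy of that layer is undefined.

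## III. Goal-Based Decomposition

The example shows that a layer must be told about all acceptable exits at once. We now define local games with such objectives and prove that they lose no information.

### A. Monitors and Visit Games

By Lem. 1 in the appendix, each context $\nu$ has a *monitor*. This is a deterministic automaton of polynomial size with states $Q_\nu$, subsets $\mathrm{Acc},\mathrm{Met},\mathrm{Bad}$, and parity conditions $\Omega^\zeta,\Omega^\varphi$ with $O(d)$ priorities, such that:

- A finite local play leads to $\mathrm{Acc}$ iff it is in $\varphi_\nu$, to $\mathrm{Met}$ iff it has a prefix in $\varphi_\nu$, and to $\mathrm{Bad}$ iff it is not admissible.
- An infinite local play is admissible iff its run avoids $\mathrm{Bad}$ and satisfies $\Omega^\zeta$. It is in $\varphi_\nu$ iff its run satisfies $\Omega^\varphi$.

A *status* bit records whether all tasks have been met so far. It drops permanently from $1$ to $0$ when a visit is completed with its monitor outside $\mathrm{Met}$, or is cut off by halting with its monitor outside $\mathrm{Acc}$.

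**Definition 2.** For a context or cell $\nu$, let $\mathrm{Out}(\nu)$ consist of the steps leaving $\nu$ and the symbol $\mathsf{halt}$. A *goal set* for $\nu$ is a set $S\subseteq\mathrm{Out}(\nu)\times\{0,1\}$ such that $(e,0)\in S$ implies $(e,1)\in S$. ◁

A context has at most $3^{k+1}$ goal sets. A *vertex* of a context $\nu$ is a triple $(e,q,s)$, where $e$ enters $\nu$ or is internal to it, $q\in Q_\nu\setminus\mathrm{Bad}$, and $s\in\{0,1\}$.

**Definition 3.** For a vertex $v=(e,q,s)$ and a goal set $S$, the *visit game* $\Gamma_\nu(v,S)$ is played on $G$ from the target of $e$ until $\nu$ is left or the system halts. The monitor of $\nu$ starts in $q$, the status starts at $s$, and the lower contexts entered by $e$ begin new visits. Only visits to $\nu$ and its descendants are monitored. The system wins if

- (a) a monitor judges one of these visits not admissible, or
- (b) the game ends with $e'\in\mathrm{Out}(\nu)$ and a status $s'$ such that $(e',s')\in S$, or
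- (c) $\nu=\top$, the status is always $1$, and the run of the root monitor is infinite and satisfies $\Omega^\varphi$. ◁

If $e$ enters $\nu$, let $q_\nu(e)$ be the monitor state after the single letter $o_\nu(e)$. It is not in $\mathrm{Bad}$, since the environment has not moved yet. Define

$$\mathrm{Pre}_\nu(S)=\{(e,s)\mid e\text{ enters }\nu\text{ and the system wins }\Gamma_\nu((e,q_\nu(e),s),S)\}.$$

For a cell $y$, the visit game is one round with unchanged status and winning condition (b). So $(e,s)\in\mathrm{Pre}_y(S)$ iff every environment move from the target of $e$ has an answer $e'$, possibly $\mathsf{halt}$, with $(e',s)\in S$. This can be read off $G$.

Visit games are *monotone*: a winning strategy remains winning if the initial status is raised or the goal set is enlarged.

Put $S_\top=\{(\mathsf{halt},1)\}$ and $v_\top=(\iota,q_\top(\iota),1)$. Then

$$\text{the solutions are exactly the winning strategies of }\Gamma_\top(v_\top,S_\top).\tag{1}$$

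Indeed, a halted play is winning iff its final status is $1$. An infinite play has exactly one infinite local play, at the largest height that occurs infinitely often. That visit is uncompleted, and only $\varphi_\top$ contains infinite words. Hence an infinite play is winning iff (c) holds.

### B. Local Goal Games

Fix a context $\nu$ and a goal set $S$. Suppose that a visit to a child of $\nu$ ends with $e'$ and status $s$, while the monitor of $\nu$ is in state $q$. If $e'\ne\mathsf{halt}$, let $q'$ be the successor of $q$ under $o_\nu(e')$. For a statement $P$, let $[P]\in\{1,0\}$ and $\langle P\rangle\in\{\mathsf{win},\mathsf{lose}\}$ denote its truth value. Using the first case that applies, set

$$
\mathrm{Next}_S(q,e',s)=
\begin{cases}
\langle(\mathsf{halt},\,s\cdot[q\in\mathrm{Acc}])\in S\rangle, & e'=\mathsf{halt},\\
\mathsf{win}, & q'\in\mathrm{Bad},\\
(e',q',s), & e'\text{ is internal to }\nu,\\
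\langle(e',\,s\cdot[q'\in\mathrm{Met}])\in S\rangle, & e'\text{ leaves }\nu.
\end{cases}\tag{2}
$$

**Definition 4.** The *local goal game* $H_\nu(S)$ is played on the vertices of $\nu$ and the sinks $\mathsf{win}$ and $\mathsf{lose}$. At $(e,q,s)$, let $\mu$ be the child entered by $e$. The system announces a goal set $T$ for $\mu$ with $(e,s)\in\mathrm{Pre}_\mu(T)$. The environment picks $(e',s')\in T$, and the play moves to $\mathrm{Next}_S(q,e',s\cdot s')$.

The system wins if $T$ is empty or $\mathsf{win}$ is reached. It wins an infinite play if the monitor states violate $\Omega^\zeta$, or if $\nu=\top$, all statuses are $1$ and the monitor states satisfy $\Omega^\varphi$. We write $W_\nu(S)$ for its winning region, including $\mathsf{win}$. ◁

This game contains one monitor. Higher layers enter only through $S$, and lower layers only through the maps $\mathrm{Pre}_\mu$.

**Proposition 1.** *The system wins $\Gamma_\nu(v,S)$ iff $v\in W_\nu(S)$.*

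*Proof.* "$\Leftarrow$" Fix a winning strategy of $H_\nu(S)$. When it announces $T$ at $(e,q,s)$, let the system follow a strategy witnessing $(e,s)\in\mathrm{Pre}_\mu(T)$. If this produces a visit that is not admissible, then (a) holds.

Otherwise, since $\mu\neq\top$, the visit to $\mu$ ends with some $(e',s')\in T$, where $s'\le s$. Use this pair as the environment's reply in $H_\nu(S)$. The successor is not $\mathsf{lose}$. If it is $\mathsf{win}$, then (a) or (b) holds by (2). Otherwise it records the actual step, monitor state and status, and we repeat. Infinitely many repetitions give an infinite winning play of $H_\nu(S)$, so (a) or (c) holds.

"$\Rightarrow$" Let $f$ win $\Gamma_\nu(v,S)$. While playing $H_\nu(S)$, we maintain a finite play $\pi$ of $\Gamma_\nu(v,S)$ that complies with $f$ and has only admissible visits. At the vertex $(e,q,s)$, the play $\pi$ ends with $e$, in monitor state $q$, and with a status $s_\pi\le s$. Initially $\pi$ contains no round.

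Consider the continuations of $\pi$ that comply with $f$ and end the current visit to $\mu$ with all visits to $\mu$ and its descendants admissible. Let $T_0$ be the set of pairs of exit and status with which they end that visit. Announce the least goal set $T\supseteq T_0$.

This move is legal. A continuation that stays in $\mu$ forever with all visits admissible satisfies none of (a)–(c), so it does not comply with $f$. Thus $f$ witnesses $(e,s_\pi)\in\mathrm{Pre}_\mu(T)$, and monotonicity gives $(e,s)\in\mathrm{Pre}_\mu(T)$.

If the environment picks $(e',s')\in T$, choose $(e',s_0)\in T_0$ with $s_0\le s'$, and extend $\pi$ by a continuation witnessing it. As $s_0\le s_\pi\le s$, we have $s_0\le s\cdot s'$. So the invariant is preserved if the successor is a vertex. If the successor were $\mathsf{lose}$, the extended play would end $\Gamma_\nu(v,S)$ with all visits admissible. Since $S$ is a goal set, it would also end outside $S$. This contradicts the choice of $f$.

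If the play of $H_\nu(S)$ is infinite, the plays $\pi$ converge to an infinite play of $f$. Its visits to proper descendants of $\nu$ are admissible, and the monitor of $\nu$ avoids $\mathrm{Bad}$. Hence that monitor violates $\Omega^\zeta$, or (c) holds. In the second case, $s_\pi\le s$ shows that all statuses in $H_\nu(S)$ are $1$. In both cases the system wins $H_\nu(S)$. ∎

## IV. Complete Hierarchical Strategy Construction

We first solve a single local goal game. We then combine the local strategies into a controller and analyze it.

### A. Synthesis of Local Strategies

The status never increases in $H_\nu(S)$. Its winning condition is therefore a disjunction of two parity conditions, which is a Rabin condition. In a finite Rabin game, one positional strategy wins from the whole winning region (see Zielonka, 1998). We denote such a strategy by $h_{\nu,S}$. It can be found without listing the exponentially many announcements at a vertex.

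**Proposition 2.** *Given an oracle for the maps $\mathrm{Pre}_\mu$ of the children of $\nu$, one can compute $W_\nu(S)$ and $h_{\nu,S}$ in polynomial space. For fixed $d$, one can compute them in polynomial time.*

*Proof.* A positional strategy has polynomial size, and its legality can be checked with the oracle. The vertices from which it wins are found by inspecting the reachable sinks and strongly connected vertex sets of its graph. Enumerating all positional strategies and keeping one that wins from the most vertices takes polynomial space.

Now fix $d$. We solve a slightly more general game in which each vertex $v$ has a goal set $B_v$, and only announcements $T\subseteq B_v$ are allowed. A vertex with no allowed announcement is losing.

Let $Z$ be a set of positions and $v=(e,q,s)$. Goal sets are closed under union. So there is a largest goal set $T\subseteq B_v$ all of whose elements lead into $Z$, and it is computable in polynomial time. By monotonicity, the system can force the next position into $Z$ iff $(e,s)\in\mathrm{Pre}_\mu(T)$. The controllable predecessor operator thus costs one query per vertex.

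The winning condition depends only on the statuses and priorities, so a deterministic parity automaton of constant size recognizes it. In the product game, the winning region is a fixpoint expression of constant nesting depth over the controllable predecessor operator (Emerson and Jutla, 1991; de Alfaro et al., 2001). It can therefore be computed in polynomial time.

To obtain a strategy, start with all $B_v$ full. As long as possible, delete a pair from some $B_v$ with $v\in W_\nu(S)$, such that $B_v$ remains a goal set and the winning region is unchanged. This takes polynomial time. Let $h$ be a positional strategy that wins the final game from the whole region. If $h(v)\ne B_v$, then deleting a pair of least status in $B_v\setminus h(v)$ leaves a goal set containing $h(v)$. A further deletion would then be possible. Hence $h(v)=B_v$ on the winning region, and we output these sets. ∎

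### B. The Synthesis Algorithm

The controller stores the status $s$ and, for each layer $l$, the current context $\nu_l$, its monitor state $q_l$ and a goal set $S_l$. The index $-1$ refers to the current cell.

**Algorithm 1.** The strategy $F$ is defined as follows.

▶ *Subroutine* $\mathrm{Descend}(l,e)$. For $j=l,l-1,\dots,0$:

- Set $S_{j-1}:=h_{\nu_j,S_j}(e,q_j,s)$.
- Let $\nu_{j-1}$ be the child of $\nu_j$ entered by $e$. If $j>0$, set $q_{j-1}:=q_{\nu_{j-1}}(e)$.

▶ *Initialization.*

- If $v_\top\notin W_\top(S_\top)$, report "unrealizable".
- Otherwise set $\nu_L:=\top$, $q_L:=q_\top(\iota)$, $S_L:=S_\top$ and $s:=1$. Call $\mathrm{Descend}(L,\iota)$.

▶ *Iteration.*

- Sense the environment move and play an answer $e'$ with $(e',s)\in S_{-1}$. If $e'=\mathsf{halt}$, the play ends.
- Let $l$ be the height of $e'$, and update $q_0,\dots,q_l$ with $e'$. If one of them is in $\mathrm{Bad}$, halt in the next round.
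- Otherwise, set $s:=0$ if one of $q_0,\dots,q_{l-1}$ is outside $\mathrm{Met}$. Then call $\mathrm{Descend}(l,e')$.

**Example 1.** In the game of Sec. II-B, the root can announce $\{((u_3,a,y_a),1),\,((u_2,b,y_b),1)\}$. This set stays in force throughout the visit to $r$. Cycling between $u_1$ and $u_2$ loses the local goal game of $r$, so the controller leaves through $u_3$ and wins. ◁

### C. Soundness and Completeness

We first show that passing the initial test rules out all later failures.

**Theorem 1.** *Suppose that Alg. 1 does not report "unrealizable". Then all local strategies it consults are defined, the answer $e'$ always exists, and $F$ is a solution.*

*Proof.* We show that every call $\mathrm{Descend}(l,e)$ starts with $(e,q_l,s)\in W_{\nu_l}(S_l)$, and that after the call

$$\mathrm{Next}_{S_j}(q_j,e',s')\in W_{\nu_j}(S_j)\quad\text{for all }j\in[0,L]\text{ and }(e',s')\in S_{j-1}\text{ with }s'\le s.\tag{3}$$

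The first call starts correctly by the initial test. If $(e,q_j,s)\in W_{\nu_j}(S_j)$, then $S_{j-1}$ is a winning announcement. This gives (3) for $j$, and also $(e,s)\in\mathrm{Pre}_{\nu_{j-1}}(S_{j-1})$. For $j>0$, Prop. 1 turns the latter into $(e,q_{j-1},s)\in W_{\nu_{j-1}}(S_{j-1})$. For $j=0$, it says that every environment move has a suitable answer. For $j>l$, property (3) persists, because its data are unchanged and $s$ does not increase.

Consider a step $e'$ of height $l$ that sends no monitor to $\mathrm{Bad}$. Let $s_{-1}=s$, and let $s_j$ be the status after completing the visits to $\nu_0,\dots,\nu_j$. We have $(e',s_{-1})\in S_{-1}$. By (3) and the last case of (2), it follows successively that $(e',s_j)\in S_j$ for all $j<l$. Then (3) for $j=l$ shows that the next call of $\mathrm{Descend}$ starts correctly.

Now let $\pi$ be a maximal, environment admissible play of $F$. No monitor reaches $\mathrm{Bad}$. If $\pi$ ends by halting, the same upward argument with the first case of (2) shows that the final status $s_L$ satisfies $(\mathsf{halt},s_L)\in S_\top$. Hence $s_L=1$ and $\pi$ is winning.

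If $\pi$ is infinite, let $l$ be the largest height that occurs infinitely often. Eventually $\nu_l$ and $S_l$ stay fixed. From then on, the vertices at the calls $\mathrm{Descend}(l,\cdot)$ form an infinite play of $H_{\nu_l}(S_l)$ that complies with $h_{\nu_l,S_l}$. The system wins this play, and admissibility of $\pi$ implies that it satisfies $\Omega^\zeta$. So $l=L$, the status is always $1$, and $\Omega^\varphi$ holds. Thus $\pi$ is winning. ∎

We can now prove the main result.

**Theorem 2.** *For every finite HRG given as in Sec. II-A, Alg. 1 reports "unrealizable" iff there is no solution. Otherwise, every maximal, environment admissible play that it generates is winning. The algorithm has the following implementations.*

1. *With precomputation, it solves at most $3^{k+1}$ local goal games per context. For fixed $d$, this takes total time $3^kN^{O(1)}$, with an exponent independent of $L$, and each round then takes polynomial time. Without assumptions, $3$ can be replaced by $2$.*
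2. *Without precomputation, it runs in space polynomial in $N$, for arbitrary $k$, $L$ and $d$.*

*Proof.* By (1) and Prop. 1, the initial test succeeds iff the HRG is realizable. In that case Thm. 1 applies.

For item 1, process the contexts from layer $0$ upwards. For each $\nu$ and $S$, compute $W_\nu(S)$ and $h_{\nu,S}$ by Prop. 2, answering oracle queries from the stored results for the children, or from $G$ for cells. By Prop. 1, the region $W_\nu(S)$ determines $\mathrm{Pre}_\nu(S)$. A round of Alg. 1 then needs at most $L+1$ lookups of local strategies.

Without assumptions, use only goal sets contained in $\mathrm{Out}(\nu)\times\{1\}$. Condition (a) never holds, so a play that reaches status $0$ is lost. The set $T_0$ in the proof of Prop. 1 therefore contains only pairs of status $1$. Hence Prop. 1 holds for these $2^{k+1}$ goal sets, and the other proofs are unchanged.

For item 2, answer each oracle query by a recursive call. The recursion has depth $L+1$, and each call uses polynomial space by Prop. 2 and Lem. 1. ∎

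**Remark 1.** Suppose that each cell $y$ has a *view* $\lambda_y(x)$ of the environment state. Suppose also that this view determines $\rho(x,y)$ and, for each $y'\in\rho(x,y)$, the letters $o_\nu(y,x,y')$ and the set $\lambda_{y'}(\delta(x,y'))$. Identifying steps with the same triple $(y,\lambda_y(x),y')$ is then a bisimulation that preserves all local plays. The algorithm can run on these triples, so that $N$ and $k$ count views instead of global environment states.

### D. Admissibility of the Controller

Def. 1 allows a solution to steer the play into violating an assumption, or to give up after a violation. Assume-admissible synthesis addresses this by also requiring the controller to be undominated. That rule quantifies over environment strategies instead of plays. We therefore call an environment strategy on $G$ *locally admissible* if all its plays are environment admissible.

**Theorem 3.** *An HRG given as in Sec. II-A is realizable iff some system strategy wins against all locally admissible environment strategies. In that case there is such a strategy $F^*$ with the following properties.*

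1. *It is admissible on $G$ for the objective of producing a winning play.*
2. *Against any environment, after each of its steps the play is a prefix of a winning play.*
3. *It is computable from local goal games within the bounds of Thm. 2, up to a constant factor.*

*Proof.* A solution wins against all locally admissible strategies. If there is none, determinacy of $\omega$-regular games gives an environment strategy all of whose maximal plays are environment admissible and not winning. This proves the equivalence; Aminof et al. (2019) use the same argument for flat games.

A *decision point* is a finite play followed by an environment move. We apply Lem. 2 of the appendix to three versions of the HRG.

- In the given HRG, it decides whether the system can force an inadmissible play. By determinacy, this decides whether the environment can force an environment admissible one. The answer is no if the play is already inadmissible.
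- With all assumptions dropped, it decides whether the system can force a winning play, and supplies a strategy that does.
- With all assumptions dropped and the system also choosing the environment's moves, it supplies a winning continuation if there is one. Here only the maps $\mathrm{Pre}_y$ of cells change, from "every environment move" to "some environment move". The proofs do not depend on who makes this choice.

At each decision point, $F^*$ applies the first applicable rule.

- **R1.** If a winning play can be forced, switch permanently to a strategy that forces it.
- **R2.** If the environment can force an environment admissible play here, and could at all earlier decision points, play as $F$.
- **R3.** If a winning continuation exists, follow one. Replace it only when the environment departs from it.
- **R4.** Halt.

This gives item 3. Against a locally admissible strategy, only R1 and R2 are used. The outcome is winning, either by R1 or by Thm. 1.

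Whenever R1, R2 or R3 is used, some winning continuation complies with $F^*$. This is clear for R1. For R2, let the environment force an environment admissible play. Then either R1 is used later or the whole play complies with $F$, and the play is winning in both cases. For R3, let the environment follow the chosen continuation. That continuation is either carried out or superseded by R1. This proves item 2.

For item 1, suppose that $f$ dominates $F^*$. Take an environment strategy against which $f$ wins and $F^*$ loses, and consider the first decision point at which they differ. A winning continuation exists there, so one complies with $F^*$. A win cannot be forced there, since $F^*$ loses, so some losing continuation complies with $f$. The two continuations begin with different system moves. Hence a single environment strategy produces both. Against it $F^*$ wins and $f$ loses, a contradiction. ∎

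A prefix of a winning play is *possibly winning* in the sense of SM. So item 2 recovers the guarantee of their Thm. 2 after every step of $F^*$.

### E. Comments on Optimality

The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001) implies that, for every $\varepsilon>0$, satisfiability of CNF formulas with $n$ variables cannot be decided in time $(2-\varepsilon)^n$ times a polynomial.

**Theorem 4.** *Realizability of explicitly given HRGs is PSPACE-complete, and hardness holds without assumptions. Under SETH, for every $\varepsilon\in(0,1)$, it cannot be decided*

1. *in time $(2-\varepsilon)^kN^{O(1)}$ for HRGs without assumptions, or*
2. *in time $(3-\varepsilon)^kN^{O(1)}$ for HRGs with safety assumptions.*

*All lower bounds hold with $|X|=2$ and $d=2$.*

*Proof.* Membership in PSPACE follows from Thm. 2. For the lower bounds, write $[k]=\{1,\dots,k\}$. A monotone circuit $C$ with $2k$ inputs and $k$ outputs defines a map on pairs $B\subseteq A\subseteq[k]$ by

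$$\Phi(A,B)=\bigl(C(A,B),\,C(B,B)\bigr).\tag{4}$$

By Lem. 4, realizability can express whether a given $j_0$ lies in the first component of $\Phi^{2^t}(A_0,B_0)$. No assumptions are needed if $B_0=\emptyset$. We use that subsets of a given size can be ranked and unranked in polynomial time.

*Without assumptions.* Let $k$ be even, and number the $M\ge2^k/(k+1)$ subsets of $[k]$ of size $k/2$. Let $P$ be a map on these numbers, given by a circuit, with fixed points $\mathsf{yes}$ and $\mathsf{no}$. Suppose that iterating $P$ from $i_0$ reaches one of them. It then does so within $2^k$ steps.

By Lem. 3, there is a monotone circuit $C$ that ignores $B$ and computes $P$ on these subsets. Let $A_0$ be the subset numbered $i_0$, and put $B_0=\emptyset$ and $t=k$. Choose $j_0$ in the subset numbered $\mathsf{yes}$ but not in the one numbered $\mathsf{no}$. The resulting HRG is realizable iff the iteration reaches $\mathsf{yes}$.

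Taking for $P$ the successor map on configurations of a halting polynomial-space machine proves PSPACE-hardness. For item 1, let $\mathsf{no}=2^n$, $\mathsf{yes}=2^n+1$ and $i_0=0$. For $i<2^n$, let $P(i)=\mathsf{yes}$ if $i$ encodes a satisfying assignment, and $P(i)=i+1$ otherwise. Here $k=n+O(\log n)$ suffices, which proves item 1.

*With assumptions.* Let $k=3m$, and consider the pairs $B\subset A\subset[k]$ with $|B|=m$ and $|A|=2m$. Identify such a pair with $(i,p)$, where $i<M_1=\binom{3m}{m}$ is the rank of $B$, and $p<M_2=\binom{2m}{m}$ is the rank of $A\setminus B$ within $[k]\setminus B$. The product $M_1M_2$ is the largest trinomial coefficient, so it is at least $3^k/(k+1)^2$. Hence $M_1(M_2-2)\ge2^n$ for some $k=n/\log_23+O(\log n)$.

Put $\mathsf{no}=M_2-2$ and $\mathsf{yes}=M_2-1$. The successor of $(i,p)$ is $((i+1)\bmod M_1,\,p')$, where the first applicable case gives

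$$
p'=\begin{cases}
p, & p\in\{\mathsf{no},\mathsf{yes}\},\\
\mathsf{yes}, & pM_1+i\text{ encodes a satisfying assignment},\\
p+1, & i=M_1-1,\\
p, & \text{otherwise}.
\end{cases}
$$

Write $(A',B')$ for the successor of $(A,B)$. The set $B'$ depends only on $B$. Apply Lem. 3 with weight $m$ to obtain a monotone circuit $C_1$ with $C_1(B)=B'$. Apply it with weight $3m$ to obtain a monotone circuit $C_2$ with $C_2(A,B)=A'$. The input $(B,B)$ has weight $2m$, so $C_2(B,B)=\emptyset$. For $C(A,B)=C_1(B)\cup C_2(A,B)$, equation (4) thus gives $\Phi(A,B)=(A',B')$.

Let $(A_0,B_0)$ be the pair $(0,0)$, and let $t=2k$. After $2^t\ge M_1M_2$ iterations, the pair is $(i^*,\mathsf{yes})$ if the formula is satisfiable and $(i^*,\mathsf{no})$ otherwise, where $i^*=2^t\bmod M_1$. The sets $A$ of these two pairs are distinct and of equal size. Choose $j_0$ in the first but not in the second. The resulting HRG is realizable iff the formula is satisfiable. An algorithm as in item 2 would therefore decide satisfiability in time $2^{n\log_3(3-\varepsilon)}$ times a polynomial, contradicting SETH. ∎

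The instances for item 2 use an assumption whose violation the system can provoke. By Thm. 3, all these bounds also apply to deciding whether an assume-admissible controller exists.

Finally, some condition like that of Remark 1 is needed if the cost is to depend only on local views.

**Proposition 3.** *If the environment state is a vector of variables given by local update rules, realizability is EXPTIME-hard. This holds for $L=1$, without assumptions, and with local game graphs of polynomial total size.*

*Proof.* Fix an alternating linear-space machine with binary branching and an EXPTIME-complete language (Chandra et al., 1981). The environment state consists of the tape and one freely chosen bit. Room $i$ sees only this bit and tape symbol $i$. The root sees no environment variable.

Room $i$ has a cell $(i,p)$ for each machine state $p$ and a cell $(i,\tau)$ for each transition $\tau$. From $(i,p)$ the play moves to a cell $(i,\tau)$ with $\tau$ applicable. The system selects $\tau$ if $p$ is existential, and the bit selects it if $p$ is universal. In $(i,\tau)$ the environment must overwrite symbol $i$ as $\tau$ prescribes, and the play moves to the cell of the new head position and state. The tape changes in no other round.

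Rejecting states loop. Accepting states lead to an extra room, and the only task is to reach that room. The game is realizable iff the machine accepts. ∎

Since $\mathrm P\ne\mathrm{EXPTIME}$, no complete algorithm for such inputs runs in time polynomial in the sizes of the local game graphs and automata.

## V. Conclusion

Passing goal sets between layers makes dynamic hierarchical synthesis sound and complete for finite HRGs given by deterministic automata. One initial test decides realizability, and the controller then wins every maximal, environment admissible play. For explicit inputs with a fixed number of priorities, the cost is exponential only in the number of steps leaving a context, and the base of this exponential is optimal under SETH.

## Appendix: Additional Lemmas

**Lemma 1.** *Every context has a monitor as described in Sec. III-A. It is computable in polynomial space, and in polynomial time for fixed $d$.*

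*Proof.* The automaton for $\varphi_\nu$, with one extra bit, provides $\mathrm{Acc}$, $\mathrm{Met}$ and $\Omega^\varphi$.

For admissibility, form the turn-based product of $G_\nu$ with the automaton for $\zeta_\nu$. Let each exiting or halting move lead to its own sink, whose priority is even iff the finished play is in $\zeta_\nu$. Give a position the value $1$ if the environment can force $\zeta_\nu$ from it, $-1$ if no path from it satisfies $\zeta_\nu$, and $0$ otherwise. These values are obtained by solving parity games, within the stated bounds. A *help position* is a system position of value $0$ with at least two successors of nonnegative value.

By Brenguier et al. (2015, Lem. 3), which builds on Brenguier et al. (2014), an infinite path complies with an admissible environment strategy iff

- (i) no environment move on it changes the value,
- (ii) if it sees value $1$ infinitely often, it satisfies $\zeta_\nu$, and
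- (iii) if it sees value $0$ infinitely often, it satisfies $\zeta_\nu$ or sees help positions infinitely often.

Every finite path satisfying (i) extends to such a path. From value $-1$, continue arbitrarily. From value $1$, follow a winning environment strategy. From value $0$, follow a path satisfying $\zeta_\nu$, and switch to a winning strategy if value $1$ is reached. So $\mathrm{Bad}$ only needs to record a violation of (i).

Under (i), the value changes at most once, from $0$ to $\pm1$. Conditions (ii) and (iii) then form one parity condition: give all help positions and all positions of value $-1$ a new, dominating even priority. One letter corresponds to two moves, so the monitor stores the dominating one of the two priorities. This defines $\Omega^\zeta$. The monitor is the product of the two automata. ∎

**Lemma 2.** *Consider a finite, environment admissible play with current cell $\nu_{-1}$, contexts $\nu_0,\dots,\nu_L$, monitor states $q_0,\dots,q_L$ and status $s$. Put $S_L=S_\top$ and, for $l=L,\dots,0$,*

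$$S_{l-1}=\{(e',s')\in\mathrm{Out}(\nu_{l-1})\times\{0,1\}\mid\mathrm{Next}_{S_l}(q_l,e',s')\in W_{\nu_l}(S_l)\}.$$

*After the next environment move, the following hold.*

1. *The system can force a play that is inadmissible or winning iff it has an answer $e'$ with $(e',s)\in S_{-1}$. In that case Alg. 1, resumed with these goal sets, forces such a play.*
2. *The system can force an inadmissible play iff it has an answer $e'$ with $(e',0)\in S_{-1}$.*

*Proof.* The $S_l$ are goal sets by (2), Prop. 1 and monotonicity. Consider the remainder of the root visit game, with either value of the current status. We prove the following for $l=L+1,L,\dots,0$. If the current visit to $\nu_{l-1}$ ends with $(e',s')$, and all visits below layer $l$ have been admissible, then the system wins the remainder iff $(e',s')\in S_{l-1}$.

For $l=L+1$ this is condition (b). For $l\le L$, the state $q_l$ does not change during the visit to $\nu_{l-1}$. In the first, second and fourth cases of (2), the claim follows directly from (a) or from the claim for $l+1$. In the third case, the claim for $l+1$ shows that the system wins the remainder iff it wins $\Gamma_{\nu_l}((e',q',s'),S_l)$. Now apply Prop. 1.

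The case $l=0$ gives both equivalences, because with status $0$ the root game can be won only by (a). The sets $S_l$ satisfy (3) by definition, so the proof of Thm. 1 applies to the resumed algorithm. ∎

In the last two lemmas, monotone circuits have binary AND and OR gates and no constants. The *weight* of an input is its number of ones. The next lemma is the slice construction of Berkowitz (1982).

**Lemma 3.** *Given a Boolean circuit $D$ with $n$ inputs and a number $w$ with $1\le w<n$, one can construct in polynomial time a monotone circuit that agrees with $D$ on inputs of weight $w$ and outputs only zeros on inputs of smaller weight.*

*Proof.* Express constants by an input and its negation, and push all negations to the inputs. At weight $w$, an input is $0$ iff at least $w$ of the other inputs are $1$. Replace each negated input by this threshold function. Then conjoin every output with "at least $w$ inputs are $1$". Sorting networks give monotone circuits of polynomial size for these thresholds. ∎

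The final construction doubles the number of iterations in each layer, as for hierarchically defined circuits (Lengauer and Wagner, 1992). Contexts cannot be copied, so we let the play visit the same context twice.

**Lemma 4.** *Let $k\ge2$, and let $C$ and $\Phi$ be as in (4). Given $C$, sets $B_0\subseteq A_0\subseteq[k]$, an index $j_0$, and $t$ in unary, one can construct in polynomial time an HRG that is realizable iff $j_0$ lies in the first component of $\Phi^{2^t}(A_0,B_0)$. It has $X=\{0,1\}$, $d=2$, safety assumptions, and at most $k$ steps leaving each context. If $B_0=\emptyset$, it can be chosen without assumptions.*

*Proof.* *Game graph.* Let $L=t+1$, and take nested contexts $\nu_0\subset\dots\subset\nu_t\subset\top$ with the following cells, for $j\in[k]$.

- The context $\nu_0$ contains $\mathrm{in}^0_j$, $\mathrm{out}^0_j$, the gates of $C$, and its inputs $a_j$ (for $A$) and $b_j$ (for $B$).
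- For $1\le l\le t$, the context $\nu_l$ adds $\mathrm{in}^l_j$, $\mathrm{ret}^l_j$ and $\mathrm{out}^l_j$.
- The root adds $\mathrm{ret}^L_j$ and four cells $c,c',z,z'$.

At each layer $l\le t$, the remaining contexts are $\{c,c'\}$ and singletons. The play starts in $\mathrm{in}^t_{j_0}$.

The cell $\mathrm{in}^0_j$ leads to the $j$th output of $C$. Each gate leads to its two arguments, and $a_j$ and $b_j$ lead to $\mathrm{out}^0_j$. Every $\mathrm{out}^l_j$ leads to $\mathrm{ret}^{l+1}_j$. For $1\le l\le t$, there are moves

$$\mathrm{in}^l_j\to\mathrm{in}^{l-1}_j,\qquad \mathrm{ret}^l_j\to\mathrm{in}^{l-1}_j,\qquad \mathrm{ret}^l_j\to\mathrm{out}^l_j .$$

The cell $\mathrm{ret}^L_j$ leads to $c$ if $j\in B_0$, and to $z$ otherwise. Finally, $c\to c'\to z\leftrightarrow z'$.

The system chooses at OR gates. At AND gates, and at $\mathrm{ret}^l_j$ with $l\le t$, the environment's bit selects the successor. Elsewhere the environment must play $0$, except that it must play $1$ at $c'$. Thus $k$ steps leave each $\nu_l$, and at most two steps leave any other context.

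*Objectives.* All layers see $X$, and the local game graphs are the induced ones of SM (Defs. 1 and 2). In these graphs, the environment may play at a lower context any value that can occur during a stay there. In particular, the root graph offers it both $0$ and $1$ at $\{c,c'\}$.

The task of $\nu_0$ is to visit some $a_j$. The root task is to end in some $\mathrm{ret}^L_j$ with $j\in A_0$. For $1\le l\le t$, the assumption of $\nu_l$ is that the environment re-enters $\nu_{l-1}$ at the first return cell of a visit and moves to $\mathrm{out}^l_j$ at the second. The root assumption is that the environment plays $0$ at $\{c,c'\}$. All other tasks and assumptions are trivial.

The environment can enforce each assumption in its local graph. Its admissible strategies are therefore its winning strategies, and a local play is admissible iff it obeys the assumption.

*Correctness.* Identify $(A,B)$ with the goal set of $\nu_l$ that allows exit $j$ with status $1$ for $j\in A$, allows it with status $0$ for $j\in B$, and forbids halting. We claim that the system wins a visit starting in $\mathrm{in}^l_j$ with status $1$ (respectively $0$) iff $j$ lies in the first (respectively second) component of $\Phi^{2^l}(A,B)$.

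For $l=0$, the visit is the evaluation game of $C$. Leaving through $a_i$ keeps the status, and leaving through $b_i$ sets it to $0$. The winning entries are thus $C(A,B)$ for status $1$ and $C(B,B)$ for status $0$.

For $l>0$, an environment that disobeys the assumption of $\nu_l$ loses by (a). Otherwise the visit consists of two visits to $\nu_{l-1}$, where exit $j$ of the first leads to entry $j$ of the second. Applying the induction hypothesis twice proves the claim.

It remains to consider the root. At $\mathrm{ret}^L_j$ with $j\in B_0$, the system wins with either status, because the step $(c',1,z)$ violates the root assumption. For $j\in A_0\setminus B_0$, it wins iff the status is $1$, by halting. For $j\notin A_0$ it loses, and it also loses every environment admissible play that never leaves $\nu_t$. So the goal set of $\nu_t$ is $(A_0,B_0)$, and the claim for $l=t$ proves the lemma.

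*The case $B_0=\emptyset$.* Drop all assumptions and let the system choose at the return cells. For $1\le l\le t$, let $\varphi_{\nu_l}$ contain the local plays that have exactly two return cells and end in some $\mathrm{out}^l_j$. Status $0$ is now losing, so the system must make exactly two visits to $\nu_{l-1}$. Since $C(\emptyset,\emptyset)=\emptyset$, the same induction applies with $B=\emptyset$ throughout. ∎
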